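# Twisted Mask Traversal: The Exact Price of Masking in Reshuffled Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Omni-Masked Gradient Descent (OMGD) updates $k$ of the $d$ parameters per step and retains the $\epsilon^{-3}$ iteration complexity of random reshuffling, with a coefficient that grows with $d/k$. We determine how much of this growth is necessary when a mask may be any matrix of rank $k$. For losses with Lipschitz Hessians, the complexity of every mask design is $\Theta(\chi L\sigma\Delta\epsilon^{-3})$ as $\epsilon\to0$, where $\chi$ is an explicit second moment of the masks and $\chi=1$ without masking. Coordinate masks and projections all have $\chi\ge d/k$, yet the minimum over rank-$k$ designs is exactly $(1+2/k)/(1+2/d)$ for even $k$ dividing $d$. It is attained by **twisted masks**, which project the gradient onto a random subspace and rotate it there by about $\pm45^\circ$. When only the gradients are Lipschitz, we show that no design avoids the factor $d/k$ on large datasets, and we find the tight complexity of OMGD.

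## 1 Introduction

Masked and low-rank optimizers such as LISA (Pan et al., 2024), GaLore (Zhao et al., 2024) and GoLore (He et al., 2024) save memory by confining each update to a subspace. Yang et al. (2026) combined masking with random reshuffling (RR). Their method, OMGD, takes $M$ masks that average to the identity and, in each cycle, visits all (mask, sample) pairs in random order. They prove that it finds an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-3})$ steps, as RR does.

This exponent does not measure what the masks cost. Let $q=d/k$ be the compression factor and $N$ the number of samples. For masks that partition the coordinates, the bound of Yang et al. has a coefficient of order $q^{5/2}N$, and no matching lower bound is given. Their condition on the masks also fixes only a first moment, so it cannot tell a good family of masks from a bad one.

We therefore ask: *by what factor must traversal with rank-$k$ masks be slower than unmasked RR, and which masks attain that factor?*

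The natural guess is $q$, since each step uses a $1/q$ fraction of the gradient. The guess is correct for coordinate masks and for projections, but false in general. When the Hessians are Lipschitz, the $\epsilon^{-3}$ term comes from a single bias, which is quadratic in the masks. Masks with non-real eigenvalues can cancel the part of this bias that compression creates.

Our contributions are as follows.

- **The complexity of every design.** We associate a number $\chi$ with each distribution of masks and prove matching upper and lower bounds of order $\chi L\sigma\Delta\epsilon^{-3}$ (Theorem 4.9).
- **The optimal design.** We find the minimum of $\chi$ over rank-$k$ designs and a design that attains it (Theorem 4.10). The minimum is below $2$ at rank $2$ and below $1.016$ at rank $128$, however large $d$ is. On every strongly convex problem, the leading error of this design is exactly that multiple of the leading error of RR (Theorem 4.8).
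- **The tight rate of OMGD.** Under the assumptions of Yang et al., we improve $q^{5/2}N$ to $q\sqrt N$ in expectation. For large $N$, no rank-$k$ design does better under those assumptions.

**Table 1.** Coefficient of $L\sigma\Delta\epsilon^{-3}$ in the iteration complexity as $\epsilon\to0$, for large even $N$.

| Algorithm | Lipschitz gradients | Also Lipschitz Hessians |
|---|---|---|
| RR, no mask (Mishchenko et al., 2020) | $\mathcal O(\sqrt N)$ | $\mathcal O(\sqrt N)$ |
| OMGD (Yang et al., 2026) | $\mathcal O(q^{5/2}N)$ | $\mathcal O(q^{5/2}N)$ |
| OMGD (this work) | $\Theta(q\sqrt N)$ | $\Theta(q)$ |
| Any rank-$k$ design (this work) | $\Omega(q\sqrt N)$ | $\Theta(\chi)$ |
| **Twisted masks (this work)** | $\Theta(q\sqrt N)$ | $\boldsymbol{\Theta(1)}$ |

## 2 Related Work

**Memory-efficient Training.** The closest work is Yang et al. (2026). Their nonconvex bound holds for every order of the pairs, whereas our upper bounds use the randomness of the order. They also show that independently redrawn masks or projections lose the fast rate of RR. Sadiev et al. (2024) observed a similar loss for unbiased compression and repaired it with stored shift vectors. The methods studied here store no such vectors.

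**SGD with Random Reshuffling.** Nonconvex $\epsilon^{-3}$ bounds for RR are due to Mishchenko et al. (2020) and Nguyen et al. (2021). For strongly convex objectives with regular Hessians, leading terms free of $N$ are known (HaoChen & Sra, 2019; Li, 2026). The bias of unmasked RR was identified by Gürbüzbalaban et al. (2021) and interpreted as an implicit regularizer by Smith et al. (2021). Emmanouilidis et al. (2026) reduce it by extrapolating between step sizes. Our cycle expansion extends this bias calculation to masks.

We borrow three further ideas. The exchange coupling follows Nagaraj et al. (2019). The hard instances adapt the quadratics of Safran & Shamir (2020) and the discontinuous Hessian of Rajput et al. (2020). Cancelling an error term with complex conjugate step sizes is familiar in numerical integration (Castella et al., 2009; Hansen & Ostermann, 2009). To our knowledge, the optimization over mask designs and its solution are new.

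## 3 Methodology

### 3.1 Problem Formulation

We minimize
$$F(\theta)=\frac1N\sum_{i=1}^Nf_i(\theta),\qquad\theta\in\mathbb R^d,\quad N\ge2.$$
The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

A **design** is a boundedly supported distribution on tuples $(S^{(1)},\dots,S^{(M)})$ of real $d\times d$ matrices, called masks, that satisfy the traversal condition
$$\sum_{j=1}^MS^{(j)}=MI.\tag{1}$$
It has *rank $k$* if every mask has rank at most $k$. Condition (1) then forces $M\ge q=d/k$.

> **Algorithm 1** Mask traversal (Yang et al., 2026, with matrix masks)
>
> **Input:** a design, a step size $\eta$, a point $x_0$, and a number of cycles $K$.
>
> For $c=0,\dots,K-1$:
> 1. Independently draw a tuple of masks and a uniform permutation of $[M]\times[N]$. Set $\theta\leftarrow x_c$.
> 2. For each $(j,i)$ in the permuted order, set $\theta\leftarrow\theta-\eta S^{(j)}\nabla f_i(\theta)$.
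> 3. Set $x_{c+1}\leftarrow\theta$.

RR is the case $M=1$. By *partition masks* we mean the basic choice in OMGD: $M=q$ and $S^{(j)}=qP_j$, where the $P_j$ project onto the blocks of a fixed or random partition of the coordinates into sets of size $k$.

Let $S$ be a uniformly chosen member of a random tuple, so that $\mathbb ES=I$. Define
$$\Psi(H)=\mathbb E[SHS],\qquad\chi=\max\{\|\Psi(H)\|:H=H^\top,\ \|H\|\le1\}.\tag{2}$$
We call $\chi$ the **price** of the design. Neither factor $S$ in (2) is transposed, so $\chi$ is not a variance.

To measure variance, let $\nu$ be the least number such that, almost surely,
$$\frac1M\sum_jS^{(j)\top}S^{(j)}\preceq\nu I\quad\text{and}\quad\frac1M\sum_jS^{(j)}S^{(j)\top}\preceq\nu I.$$
Jensen's inequality gives $\nu\ge1$, and Cauchy–Schwarz gives $\chi\le\nu$. Partition masks have $\Psi(I)=qI$ and $\chi=\nu=q$.

### 3.2 Twisted Masks

Let $k$ be even and divide $d$. Let $J\in\mathbb R^{k\times k}$ be block diagonal with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Draw a Haar orthogonal matrix $[U_1,\dots,U_q]$ with $U_l\in\mathbb R^{d\times k}$. The **twisted design** consists of the $M=2q$ masks
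$$S^{(l,\pm)}=q\,U_l(I\pm\tau J)U_l^\top,\qquad\tau=\sqrt{\frac{d-k}{d+2}}.\tag{3}$$
They have rank $k$, satisfy (1), and have $\nu=q(1+\tau^2)\le2q$. Up to scaling, each mask projects the gradient and rotates it by $\pm\arctan\tau$, which is close to $45^\circ$ when $k\ll d$.

The matrix $J$ acts like the imaginary unit, and $(1+\mathrm i\tau)^2+(1-\mathrm i\tau)^2=2(1-\tau^2)$. The rotation thus at most doubles $\nu$, while it reduces $\Psi(I)$ from $qI$ to $q(1-\tau^2)I$.

## 4 Theoretical Results

We write $n=MN$ for the cycle length, $h=n\eta$ for the total step size of a cycle, and $T=nK$ for the number of iterations.

**Assumption 4.1** (Initial gap). $F(x_0)-\inf F\le\Delta$.

**Assumption 4.2** (Lipschitz gradients). Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 4.3** (Gradient variance). For all $\theta$,
$$\frac1N\sum_i\|\nabla f_i(\theta)-\nabla F(\theta)\|^2\le\sigma^2+D^2\|\nabla F(\theta)\|^2.$$

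These are the assumptions of Yang et al., except that they impose the last one on every sample. Our hard instances satisfy that stronger form. The next assumption is used only where stated.

**Assumption 4.4** (Lipschitz Hessians). Each $\nabla^2f_i$ exists and is $\rho$-Lipschitz.

The main object is the bias field
$$b(x)=\frac1N\sum_{i=1}^N\Psi\big(\nabla^2f_i(x)\big)\nabla f_i(x).\tag{4}$$
We also use the abbreviations
$$\bar\sigma^2=\frac{\nu\sigma^2}n,\qquad B^2=1+\frac{\nu(1+D^2)}n,\qquad\zeta=\sqrt\nu LBh,\qquad\Gamma=\sqrt{\nu M}\rho\bar\sigma^2+2\nu L^2\bar\sigma.$$

Consider one cycle from a fixed point $x$ to $x^+$, with pairs $a_0,\dots,a_{n-1}$. For $a=(j,i)$, let $V_a=S^{(j)}\nabla f_i$. Put
$$G=\nabla F(x),\qquad s^2=\frac1N\sum_i\|\nabla f_i(x)\|^2,\qquad Z^2=\|G\|^2+\frac{\nu s^2}n,$$
$$w_t=-\eta\sum_{t'<t}V_{a_{t'}}(x),\qquad e=x^+-x+hG.$$

**Lemma 4.5** (Cycle expansion). *Let Assumptions 4.2 and 4.3 hold, and let $\sqrt\nu Lh\le1/2$. Then:*

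*(a) $\mathbb E\|w_t\|^2\le h^2Z^2$ for all $t\le n$, and $\mathbb E\|e\|^2\le4\nu L^2h^4Z^2$.*

*(b) $\big\|\frac1h\mathbb E(x-x^+)-\frac1n\sum_{t<n}\mathbb E\nabla F(x+w_t)\big\|\le2\nu L\eta s+2\nu L^2h^2Z$.*

*(c) Under Assumption 4.4, $\big\|\frac1h\mathbb E(x-x^+)-G-\frac\eta2b(x)\big\|\le\Gamma h^2+5\zeta\|G\|$.*

The term $b$ appears because a pair follows each other pair with probability $1/2$, but never follows itself. The expansion yields a descent inequality.

**Lemma 4.6** (Descent lemma). *Let Assumptions 4.2 and 4.3 hold, and let $\zeta\le1/30$. Then*
$$\mathbb EF(x^+)\le F(x)-\frac h2\|G\|^2+h\mathcal E,\qquad\mathcal E=\beta^2+4\nu L^3\bar\sigma^2h^3,$$
*with $\beta=\beta_1:=(\sqrt{\nu n}+2\nu)L\sigma\eta+2\nu L^2\bar\sigma h^2$. Under Assumption 4.4, the same holds with $\beta=\beta_2:=\frac12\chi L\sigma\eta+\Gamma h^2$.*

**Theorem 4.7** (Convergence rate). *Under Assumptions 4.1–4.3, if $\zeta\le1/30$, then*
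$$\frac1K\sum_{c<K}\mathbb E\|\nabla F(x_c)\|^2\le\frac{2\Delta}{\eta T}+2\mathcal E.\tag{5}$$
*If Assumption 4.4 also holds, a suitable $\eta$ makes this at most $\epsilon^2$ with*
$$T=\mathcal O\left(\frac{\chi L\sigma\Delta}{\epsilon^3}+n\Delta\Big[\frac{L(\nu\bar\sigma^2)^{1/3}}{\epsilon^{8/3}}+\frac{\sqrt\Gamma}{\epsilon^{5/2}}+\frac{\sqrt\nu LB}{\epsilon^2}\Big]+n\right),\tag{6}$$
*where the implied constant is absolute.*

*If in addition $F$ satisfies the PL inequality $\frac12\|\nabla F\|^2\ge\mu(F-F^*)$, then for small $\epsilon$ a suitable $\eta$ gives $\mathbb EF(x_K)-F^*\le\epsilon^2$ whenever*
$$T\ge\frac{\chi L\sigma}{\mu^{3/2}\epsilon}\log\frac{2\Delta}{\epsilon^2}.$$

On strongly convex problems, the field $b$ determines the leading error exactly.

**Theorem 4.8** (Limiting error). *Let Assumptions 4.2 and 4.4 hold, and let $F$ be $\mu$-strongly convex with minimizer $\theta^*$. Define*
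$$\bar x=\theta^*-\frac\eta2\nabla^2F(\theta^*)^{-1}b(\theta^*).$$
*There are $\eta_0,C>0$, depending only on the losses and the design, such that for $\eta\le\eta_0$ and all $c$,*
$$\mathbb E\|x_c-\bar x\|^2\le(1-\mu h/4)^c\|x_0-\bar x\|^2+C\eta^3.$$

We next show that the leading terms cannot be improved. Fix the design, $N$, and the constants in the assumptions, with $L,\sigma,\Delta>0$. Let $T_1(\epsilon)$ be the least $T=nK$ for which some $\eta\in(0,1/L]$ guarantees
$$\min_{c\le K}\mathbb E\|\nabla F(x_c)\|^2\le\epsilon^2$$
on all problems satisfying Assumptions 4.1–4.3. Define $T_2(\epsilon)$ in the same way with Assumption 4.4 added.

**Theorem 4.9** (Tight iteration complexity). *There are absolute constants $c_0,C_0>0$ with the following property. Let the design have rank $k$, let $N$ be even, and let $D\ge\sqrt2$. Write $T_0=L\sigma\Delta/\epsilon^3$. For all sufficiently small $\epsilon$:*

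*(a) $c_0\chi T_0\le T_2(\epsilon)\le C_0\chi T_0$.*

*(b) $T_1(\epsilon)\le C_0(\sqrt{\nu MN}+\nu)T_0$. If $qMN\ge C_0\nu^2$, then also $T_1(\epsilon)\ge c_0\sqrt{qMN}\,T_0\ge c_0q\sqrt N\,T_0$.*

For partition masks, this gives $T_1=\Theta(q\sqrt N\,T_0)$ for every even $N$. The bounded range of $N$ excluded in (b) is covered by $T_1\ge T_2$.

It remains to minimize the price. Our lower bounds hold even for the smaller quantity
$$\chi_0=\max\Big\{\max_{\|y\|=1}y^\top\Psi(yy^\top)y,\ \ \frac1d\operatorname{tr}\Psi(I)\Big\}\le\chi.$$

**Theorem 4.10** (Optimal masks). *Let $\chi^*=\dfrac{1+2/k}{1+2/d}$.*

*(a) Every rank-$k$ design has $\chi_0\ge\chi^*$.*

*(b) A rank-$k$ design has $\chi_0\ge q$ in each of the following cases: all its masks have only real eigenvalues; all its masks have at most $k$ nonzero rows; or $M=q$.*

*(c) The twisted design satisfies $\Psi(H)=\chi^*H$ for every symmetric $H$. In particular, its price is $\chi^*$.*

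By (c), the bias field of the twisted design is $\chi^*$ times that of RR at every point of every problem. Theorem 4.8 then gives the same ratio for the leading errors at equal step size. By (b), any design with price below $q$ must use non-real eigenvalues, update more than $k$ coordinates at some steps, and have more than $q$ masks.

These obstructions also apply to other data-independent orders, such as cyclic, epochwise or palindromic ones. For even $N$, fix signs $\xi_i\in\{\pm1\}$ with $\sum_i\xi_i=0$, and consider the convex quadratics
$$f_i(\theta)=\tfrac12\|\theta\|^2+\xi_i\big(\langle g,\theta\rangle+\tfrac12\theta^\top H\theta\big),\qquad\|g\|=1,\quad H=H^\top,\quad\|H\|\le1.\tag{7}$$
Here $\theta^*=0$ and $b(0)=\Psi(H)g$.

**Proposition 4.11** (Other orders). *Suppose that the masks and the order of the $n$ pairs are drawn independently across cycles from any joint law that does not depend on $(H,g)$ or $\eta$. Then some problem of the form (7) has*
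$$\Big\|\lim_{c\to\infty}\mathbb Ex_c\Big\|\ge\frac{\chi_0\eta}2-\mathcal O(\eta^2)\qquad\text{as }\eta\to0.$$

**Remark 4.12** (When no twist is needed). The proof of Theorem 4.7 allows $\chi L$ to be replaced by $\sup_{i,\theta}\|\Psi(\nabla^2f_i(\theta))\|$. A uniformly random coordinate partition, redrawn in every cycle, has
$$\Psi(H)=\tfrac{d-q}{d-1}H+\big(q-\tfrac{d-q}{d-1}\big)\operatorname{diag}(H).$$
With such partitions, OMGD itself has leading complexity $\mathcal O(T_0)$ whenever all diagonal Hessian entries are $\mathcal O(L/q)$.

**Remark 4.13** (Storage). A twisted step uses only the $k$ directional derivatives $U_l^\top\nabla f_i$. The map $\Psi$ depends only on the fourth moments of the frame, so any orthogonal 2-design can replace the Haar distribution. When $d$ is a power of two, the real Clifford group is such a design (Hashagen et al., 2018), and its elements are specified by $\mathcal O(\log^2d)$ bits.

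**Remark 4.14** (Scope). The lower-order terms in (6) grow polynomially with $M$ and $N$, so the first term dominates only at high accuracy. The lower bounds concern traversal with a constant step size and are not oracle lower bounds. For fixed $N$, a method that accumulates gradients over the dataset before moving has $\mathcal O(\epsilon^{-2})$ complexity.

## 5 Illustrative Example

We report no experiments. Instead, we solve one problem exactly, which checks the theory independently of the lemmas. Take
$$f_1(\theta)=\|\theta\|^2+\langle g,\theta\rangle,\qquad f_2(\theta)=-\langle g,\theta\rangle,$$
so that $\theta^*=0$. Put $\alpha=q\eta<1/2$ and $\varphi=\theta+g/2$.

Under partition masks, each block receives two updates per cycle in random order. One multiplies $\varphi$ by $1-2\alpha$, and the other adds $\alpha g$. Hence $\mathbb E\varphi^+=(1-2\alpha)\varphi+\alpha(1-\alpha)g$. RR is the case $q=1$.

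Under twisted masks, identify the range of $U_l$ with $\mathbb C^{k/2}$ and let $z=\alpha(1+\mathrm i\tau)$. Each block receives four updates. Two multiply $\varphi$ by $1-2z$ and $1-2\bar z$, and two add $zg$ and $\bar zg$. An additive update is followed by zero, one or two multiplications with probability $1/3$ each, so
$$\mathbb E\varphi^+=|1-2z|^2\varphi+2\alpha\big(1-2\alpha+\tfrac43|z|^2\big)g.$$
The coefficients are real and do not depend on the frame. Solving for the fixed points gives Table 2.

**Table 2.** Exact limit of $\mathbb Ex_c$.

| Algorithm | Limit |
|---|---|
| RR | $-\frac\eta2\,g$ |
| Partition masks | $-\frac\eta2\,q\,g$ |
| Twisted masks | $-\frac\eta2\cdot\dfrac{\chi^*-\frac43q^2\eta(1+\tau^2)}{1-q\eta(1+\tau^2)}\,g$ |

Partition masks multiply the bias by exactly $q$. Twisted masks multiply it by $\chi^*+\mathcal O(q^2\eta)$.

## 6 Conclusion

The traversal condition (1) is enough for the $\epsilon^{-3}$ rate. When the Hessians are Lipschitz, the coefficient of that rate is set by the map $H\mapsto\mathbb E[SHS]$. Coordinate masks and projections pay the full compression factor, while twisted masks pay the optimal factor $(1+2/k)/(1+2/d)$. Without regular Hessians, every design pays at least the compression factor on large datasets. Whether a similar cancellation is possible for momentum or adaptive updates remains open.

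## Impact Statement

This work is a mathematical analysis of an optimization method, and we foresee no direct societal effects.

## References

Castella, F., Chartier, P., Descombes, S., and Vilmart, G. Splitting methods with complex times for parabolic equations. *BIT*, 2009.

Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V., and Vidal, R. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.

Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P. A. Why random reshuffling beats stochastic gradient descent. *Mathematical Programming*, 2021.

Hansen, E. and Ostermann, A. High order splitting methods for analytic semigroups exist. *BIT*, 2009.

HaoChen, J. and Sra, S. Random shuffling beats SGD after finite epochs. *ICML*, 2019.

Hashagen, A. K., Flammia, S. T., Gross, D., and Wallman, J. J. Real randomized benchmarking. *Quantum*, 2018.

He, Y., Li, P., Hu, Y., Chen, C., and Yuan, K. Subspace optimization for large language models with convergence guarantees. arXiv preprint, 2024.

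Li, J. Centered permutation prefixes for SGD with random reshuffling: Sharp rates, Hölder geometry, and composite proximal extensions. arXiv:2609.04578, 2026.

Mishchenko, K., Khaled, A., and Richtárik, P. Random reshuffling: Simple analysis with vast improvements. *NeurIPS*, 2020.

Nagaraj, D., Jain, P., and Netrapalli, P. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.

Nguyen, L. M., Tran-Dinh, Q., Phan, D. T., Nguyen, P. H., and van Dijk, M. A unified convergence analysis for shuffling-type gradient methods. *JMLR*, 2021.

Pan, R., et al. LISA: Layerwise importance sampling for memory-efficient large language model fine-tuning. *NeurIPS*, 2024.

Rajput, S., Gupta, A., and Papailiopoulos, D. Closing the convergence gap of SGD without replacement. *ICML*, 2020.

Sadiev, A., et al. Don't compress gradients in random reshuffling: Compress gradient differences. *NeurIPS*, 2024.

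Safran, I. and Shamir, O. How good is SGD with random shuffling? *COLT*, 2020.

Smith, S. L., Dherin, B., Barrett, D. G. T., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Yang, H., Ren, T., Jiang, J., Tian, W., and Peng, Y. Omni-masked gradient descent: Memory-efficient optimization via mask traversal with improved convergence. arXiv:2603.05960, 2026.

Zhao, J., et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Theoretical Details

For a pair $a=(j,i)$, write $S_a=S^{(j)}$ and $f_a=f_i$. Condition (1) gives $\frac1n\sum_aV_a=\nabla F$ for every tuple of masks. Since $\sum_aS_aS_a^\top\preceq n\nu I$, any vectors $v_a$ satisfy
$$\Big\|\frac1n\sum_aS_av_a\Big\|\le\sqrt\nu\,\Big(\frac1n\sum_a\|v_a\|^2\Big)^{1/2}.\tag{8}$$

We also use two standard facts. For symmetric $A$ and $y$ uniform on the unit sphere,
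$$\mathbb E(y^\top Ay)^2=\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{d(d+2)}.\tag{9}$$
For a random variable $X\ge0$, Hölder's inequality gives
$$\mathbb EX^4\le3(\mathbb EX^2)^2\quad\Longrightarrow\quad\mathbb EX\ge\sqrt{\mathbb EX^2/3}.\tag{10}$$

### A.1 Proof of Lemma 4.5

**Part (a).** Condition on the masks. The vectors $V_a(x)$ have mean $G$ and mean squared norm at most $\nu s^2$. The variance formula for sampling without replacement gives
$$\mathbb E\|w_t\|^2\le\eta^2t^2\|G\|^2+\eta^2\frac{t(n-t)}{n-1}\nu s^2\le h^2Z^2.$$

Let $\theta_0=x,\dots,\theta_n=x^+$ be the iterates of the cycle. Put $e_t=\theta_t-x-w_t$ and $W^2=\frac1n\sum_{t<n}\|w_t\|^2$. Then $e_n=e$, and
$$e_t=-\eta\sum_{t'<t}S_{a_{t'}}\big(\nabla f_{a_{t'}}(\theta_{t'})-\nabla f_{a_{t'}}(x)\big).$$
By (8), $\max_t\|e_t\|\le\sqrt\nu Lh\,(W+\max_t\|e_t\|)$. Since $\sqrt\nu Lh\le1/2$,
$$\max_t\|e_t\|\le2\sqrt\nu LhW.\tag{11}$$
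Together with $\mathbb EW^2\le h^2Z^2$, this proves (a).

For the remaining parts, let $m=\frac1n\sum_{t<n}\mathbb EV_{a_t}(x+w_t)$. We have $(x-x^+)/h=\frac1n\sum_tV_{a_t}(\theta_t)$, so (8) and (11) give
$$\Big\|\frac1h\mathbb E(x-x^+)-m\Big\|\le2\nu L^2h^2Z.\tag{12}$$

**Part (b).** Fix $t$ and draw an independent uniform pair $a$. Exchange the entries $a$ and $a_t$ in the permutation. The new permutation is uniform and has $a$ in position $t$. Its prefix sum $w_t'$ satisfies $\|w_t'-w_t\|\le\eta\|V_a(x)-V_{a_t}(x)\|$, so $\mathbb E\|w_t'-w_t\|^2\le4\eta^2\nu s^2$. Moreover,
$$\mathbb EV_{a_t}(x+w_t)=\mathbb EV_a(x+w_t'),\qquad\mathbb EV_a(x+w_t)=\mathbb E\nabla F(x+w_t).$$
For every unit vector $u$, Cauchy–Schwarz gives
$$\mathbb E\langle u,V_a(x+w_t')-V_a(x+w_t)\rangle\le\big(\mathbb E\|S_a^\top u\|^2\big)^{1/2}L\big(\mathbb E\|w_t'-w_t\|^2\big)^{1/2}\le2\nu L\eta s.$$
Averaging over $t$ and using (12) proves (b).

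**Part (c).** Let $H_a=\nabla^2f_a(x)$. Then
$$V_{a_t}(x+w_t)=V_{a_t}(x)+S_{a_t}H_{a_t}w_t+S_{a_t}R_t,\qquad\|R_t\|\le\min\{\tfrac\rho2\|w_t\|^2,\,2L\|w_t\|\}.$$
Two distinct pairs occur in either order with probability $1/2$. Also $\sum_aS_aH_a=n\nabla^2F(x)$ and $\sum_aV_a(x)=nG$. Therefore
$$\frac1n\sum_t\mathbb E\,S_{a_t}H_{a_t}w_t=-\frac\eta{2n}\,\mathbb E\sum_{a\ne a'}S_aH_aV_{a'}(x)=-\frac h2\nabla^2F(x)G+\frac\eta2b(x).$$

We bound the remainder in two ways, first by $\|S_a\|\le\sqrt{\nu M}$ and then by (8):
$$\Big\|\frac1n\sum_t\mathbb E\,S_{a_t}R_t\Big\|\le\min\big\{\tfrac12\sqrt{\nu M}\rho h^2Z^2,\ 2\sqrt\nu LhZ\big\}.$$
Assumption 4.3 gives $Z^2\le\bar\sigma^2+B^2\|G\|^2$. Use the first bound if $B\|G\|\le\bar\sigma$ and the second otherwise. In both cases, the remainder is at most $\sqrt{\nu M}\rho\bar\sigma^2h^2+3\zeta\|G\|$.

Finally, $\frac h2\|\nabla^2F(x)G\|\le\frac12\zeta\|G\|$, and the right side of (12) is at most $2\nu L^2\bar\sigma h^2+\zeta\|G\|$. Adding these three bounds proves (c). ∎

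### A.2 Proof of Lemma 4.6

We have
$$Z\le\bar\sigma+B\|G\|,\qquad s\le\sigma+\sqrt{1+D^2}\,\|G\|,\qquad\nu L\eta\sqrt{1+D^2}\le\zeta,\qquad h\bar\sigma=\eta\sqrt{\nu n}\,\sigma.$$
Parts (a) and (b) of Lemma 4.5 therefore give
$$\|\mathbb Ee\|/h\le LhZ+2\nu L\eta s+2\nu L^2h^2Z\le\beta_1+4\zeta\|G\|.$$
Under Assumption 4.4, part (c), together with $\|b(x)\|\le\chi Ls$ and $\chi\le\nu$, gives $\|\mathbb Ee\|/h\le\beta_2+6\zeta\|G\|$.

In either case, smoothness yields
$$\begin{aligned}\mathbb EF(x^+)&\le F(x)-h\|G\|^2+\|G\|\|\mathbb Ee\|+Lh^2\|G\|^2+L\,\mathbb E\|e\|^2\\&\le F(x)-h\big(1-6\zeta-\tfrac14-\zeta-4\zeta^3\big)\|G\|^2+h\beta^2+4\nu L^3\bar\sigma^2h^4.\end{aligned}$$
Here we used $\beta\|G\|\le\frac14\|G\|^2+\beta^2$, $Lh\le\zeta$, and Lemma 4.5(a). The bracket is at least $1/2$ for $\zeta\le1/30$. ∎

### A.3 Proof of Theorem 4.7

Apply Lemma 4.6 conditionally on $x_c$ and sum over $c<K$. Since $hK=\eta T$, this gives (5).

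For (6), take the largest $\eta$ such that
$$\zeta\le\tfrac1{30},\qquad\tfrac12\chi L\sigma\eta\le\tfrac\epsilon8,\qquad\Gamma h^2\le\tfrac\epsilon8,\qquad4\nu L^3\bar\sigma^2h^3\le\tfrac{\epsilon^2}8.$$
Then $2\mathcal E\le\epsilon^2/2$. It suffices to round $4\Delta/(\eta\epsilon^2)$ up to a multiple of $n$, which gives (6).

Under the PL inequality, iterating Lemma 4.6 gives
$$\mathbb EF(x_K)-F^*\le\exp(-\mu\eta T)\Delta+\mathcal E/\mu.$$
For $\eta=\sqrt\mu\,\epsilon/(\chi L\sigma)$, we have $\mathcal E/\mu=\epsilon^2/4+\mathcal O(\epsilon^3)$. The stated $T$ makes the first term at most $\epsilon^2/2$. ∎

### A.4 Proof of Theorem 4.8

In this proof, implied constants depend only on the losses and the design. Assumption 4.3 holds for some $\sigma$ and $D$, because
$$\|\nabla f_i(x)\|\le\|\nabla f_i(\theta^*)\|+(L/\mu)\|\nabla F(x)\|.$$
Assumptions 4.2 and 4.4 give
$$\|b(x)-b(\theta^*)\|\le\chi\big(L^2+\rho\max_i\|\nabla f_i(\theta^*)\|\big)\|x-\theta^*\|,\qquad\nabla F(\bar x)=-\tfrac\eta2b(\theta^*)+\mathcal O(h^2).$$

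Put $v=x-\bar x$ and $v^+=x^+-\bar x$, so that $\|x-\theta^*\|\le\|v\|+\mathcal O(h)$. By Lemma 4.5(c),
$$\mathbb Ev^+=v-h\big(\nabla F(x)-\nabla F(\bar x)\big)+\mathcal O(h^3+h^2\|v\|).$$
For $h\le1/L$, a gradient step is a $(1-\mu h)$-contraction. Hence $\|\mathbb Ev^+\|\le(1-\mu h/2)\|v\|+\mathcal O(h^3)$ for small $h$. Convexity of the square then gives
$$\|\mathbb Ev^+\|^2\le(1-\mu h/2)\|v\|^2+\mathcal O(h^5).$$
The variance of $v^+$ is at most $\mathbb E\|e\|^2=\mathcal O(h^4(1+\|v\|^2))$. Thus, for small $h$,
$$\mathbb E\|v^+\|^2\le(1-\mu h/4)\|v\|^2+\mathcal O(h^4).$$
Iterating proves the theorem. ∎

### A.5 Proof of Theorem 4.9

For the upper bounds, use (5) with $\eta=\epsilon/(2\chi L\sigma)$ in part (a) and $\eta=\epsilon/\big(4(\sqrt{\nu n}+2\nu)L\sigma\big)$ in part (b). In both cases $2\mathcal E=\epsilon^2/8+\mathcal O(\epsilon^3)$. For small $\epsilon$, at most $4\Delta/(\eta\epsilon^2)+n$ steps therefore suffice.

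For the lower bounds, let $(\eta,T)$ with $\eta\le1/L$ succeed on the whole problem class. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Step 1: The total step size must be large.** Take $f_i=F=\frac\lambda2\|\theta\|^2$ with $\lambda=8\epsilon^2/\Delta$ and $\|x_0\|=4\epsilon/\lambda$. Then $F(x_0)=\Delta$, and the problem belongs to both classes for small $\epsilon$.

Apply Lemma 4.5(a) with smoothness constant $\lambda$ and $s=\|G\|$. Since $h\le n/L$ and $\lambda\to0$, it gives $\|e\|_{L^2}\le h\|G\|$ for small $\epsilon$. Hence $\|x_{c+1}\|_{L^2}\ge(1-2h\lambda)\|x_c\|_{L^2}$, and
$$\|\nabla F(x_c)\|_{L^2}\ge4\epsilon(1-2h\lambda c).$$
This is at least $2\epsilon$ when $hc\le1/(4\lambda)$. Success therefore requires
$$\eta T>\frac{\Delta}{32\epsilon^2}.\tag{13}$$

**Step 2: A persistent bias forces a small step.** Call a problem $(\tilde f_i)$ *$P$-biased* if it has the following two properties.

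- Its gradients are $2$-Lipschitz and satisfy $\|\nabla\tilde f_i-\nabla\tilde F\|\le1+\|\nabla\tilde F\|$.
- There is $\eta_0>0$ such that, for every step size $\tilde\eta\le\eta_0$, some initial point with gap at most $4P^2\tilde\eta^2$ gives $\|\nabla\tilde F(x_c)\|_{L^2}\ge P\tilde\eta$ for all $c$.

Given such a problem, suppose that $\eta\ge8\epsilon/(PL\sigma)$. Set
$$\lambda=\min\Big\{\frac L2,\frac{\eta_0}\eta\Big\},\qquad\gamma=\frac{2\epsilon}{P\lambda\eta},\qquad f_i(\theta)=\frac{\gamma^2}\lambda\tilde f_i\Big(\frac{\lambda\theta}\gamma\Big).$$
Algorithm 1 on $(f_i)$ with step $\eta$ is a rescaling of Algorithm 1 on $(\tilde f_i)$ with step $\lambda\eta\le\eta_0$. Gradients are multiplied by $\gamma$.

The new problem is $L$-smooth. For small $\epsilon$ we have $\gamma\le\sigma/2$, so Assumption 4.3 holds with $D\ge\sqrt2$. The initial gap is at most $16\epsilon^2/\lambda$. This is at most $\Delta$ for small $\epsilon$, because $\lambda\ge L\min\{1/2,\eta_0\}$.

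However, $\|\nabla F(x_c)\|_{L^2}\ge\gamma P\lambda\eta=2\epsilon$ for all $c$, a contradiction. Hence $\eta<8\epsilon/(PL\sigma)$, and (13) gives
$$T>PT_0/256.\tag{14}$$
This bound applies to $T_1$, and also to $T_2$ if the biased problem is quadratic.

**Step 3: A quadratic problem with $P=\chi/4$.** In (7), choose $H$ and $g$ with $\|\Psi(H)g\|=\chi$. Start at $\bar x=-\frac{\tilde\eta}2\Psi(H)g$, whose gap is $2P^2\tilde\eta^2$. By Theorem 4.8, for small $\tilde\eta$ and all $c$,
$$\|\nabla\tilde F(x_c)\|_{L^2}=\|x_c\|_{L^2}\ge\chi\tilde\eta/2-\mathcal O(\tilde\eta^{3/2})\ge\chi\tilde\eta/4.$$
With (14), this proves part (a).

**Step 4: Every design fluctuates within a cycle.** Let $\xi_a$ be the sign of the sample in pair $a$. We claim that some unit vector $g$ satisfies
$$\omega:=\frac1n\sum_{t<n}\mathbb E\Big\|\sum_{t'<t}\xi_{a_{t'}}S_{a_{t'}}g\Big\|\ge\frac{\sqrt{qn}}{13}.\tag{15}$$

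Condition on the masks and let $Q=\frac1M\sum_jS^{(j)\top}S^{(j)}$. Match the $n$ pairs into $n/2$ couples with the same mask and opposite signs. Give each couple the weight $\|S^{(j)}g\|^2$. The total weight is $Y=\frac n2g^\top Qg$, which is positive because $Q\succeq I$.

Condition further on the two positions occupied by each couple. The prefix sum in (15) is then a Rademacher sum over the couples with exactly one member before position $t$. Let $Y_t$ be their total weight. The norm of this sum has second moment $Y_t$ and fourth moment at most $3Y_t^2$. By (10), its mean is at least $\sqrt{Y_t/3}\ge Y_t/\sqrt{3Y}$.

A couple contributes to $Y_t$ with probability $2t(n-t)/(n(n-1))$. The average of this probability over $t$ is $(n+1)/(3n)\ge1/3$. Hence
$$\omega\ge\frac{\sqrt{n/2}}{3\sqrt3}\,\mathbb E\sqrt{g^\top Qg}.$$

The rank bound and (1) give $\operatorname{tr}Q\ge\frac1{Mk}\sum_j(\operatorname{tr}S^{(j)})^2\ge dq$. For $g$ uniform on the sphere, (9) and (10) then give $\mathbb E_g\sqrt{g^\top Qg}\ge\sqrt{q/3}$. So some fixed $g$ has $\omega\ge\sqrt{qn}/(9\sqrt2)$, which proves (15).

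**Step 5: A problem with $P=\omega/72$.** Assume $qn\ge1872^2\nu^2$, so that $\omega\ge144\nu$. With $g$ from Step 4 and any unit vector $u$, let
$$\tilde F(\theta)=\tfrac12\|\theta\|^2+\tfrac14\|\theta\|\langle u,\theta\rangle,\qquad\tilde f_i(\theta)=\tilde F(\theta)+\xi_i\langle g,\theta\rangle.$$
The function $\|\theta\|\langle u,\theta\rangle$ is continuously differentiable, and its Hessian has norm at most $3$ away from the origin. Thus $\nabla\tilde F$ is $2$-Lipschitz. Direct calculation also gives
$$0\le\tilde F(\theta)\le\|\theta\|^2,\qquad\|\nabla\tilde F(\theta)\|\ge\tfrac12\|\theta\|,\qquad\langle u,\nabla\tilde F(\theta)\rangle\ge\langle u,\theta\rangle+\tfrac14\|\theta\|.$$

For the rest of this step, write $\eta$ for $\tilde\eta$ and let implied constants depend on the design and $N$. In a cycle from $x$, we have $w_t=w_t^\circ+\mathcal O(h\|x\|)$, where
$$w_t^\circ=-\eta\sum_{t'<t}\xi_{a_{t'}}S_{a_{t'}}g$$
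has mean zero. The quantity $\mathbb E\|x+w_t^\circ\|$ is at least $\|x\|$ by Jensen's inequality, and at least $\mathbb E\|w_t^\circ\|-\|x\|$ by the triangle inequality. It is therefore at least $(\|x\|+\mathbb E\|w_t^\circ\|)/3$.

Lemma 4.5(b), with $L=2$ and $s\le1+2\|x\|$, now gives
$$\mathbb E\langle u,x^+\rangle\le(1-h)\langle u,x\rangle-h\Big[\frac{\|x\|+\eta\omega}{12}-4\nu\eta-\mathcal O(h\|x\|+h^2)\Big].$$
Since $4\nu\le\omega/36$, the bracket is at least $\eta\omega/36$ for small $\eta$, uniformly in $x$.

Start at $x_0=-(\eta\omega/36)u$, whose gap is at most $4P^2\eta^2$. By induction, $\mathbb E\langle u,x_c\rangle\le-\eta\omega/36$ for all $c$. Hence $\mathbb E\|\nabla\tilde F(x_c)\|\ge\eta\omega/72$, and the problem is $P$-biased. Inequalities (14) and (15), with $M\ge q$, prove part (b). ∎

### A.6 Proof of Theorem 4.10

Since $\mathbb ES=I$, we have $\mathbb E(\operatorname{tr}S)^2\ge d^2$. Also $y^\top\Psi(yy^\top)y=\mathbb E(y^\top Sy)^2$ for every unit vector $y$.

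**Part (a).** Let $A=(S+S^\top)/2$, and let $\Pi$ be the orthogonal projection onto the range of $S$. Then
$$\operatorname{tr}S=\operatorname{tr}(\Pi S)=\operatorname{tr}(\Pi A),$$
so $(\operatorname{tr}S)^2\le k\|A\|_F^2$. Averaging over $y$ on the sphere and using (9),
$$\chi_0\ge\frac{\mathbb E[(\operatorname{tr}S)^2+2\|A\|_F^2]}{d(d+2)}\ge\frac{(1+2/k)d^2}{d(d+2)}=\chi^*.$$

**Part (b).** If $S$ has only real eigenvalues, at most $k$ of them are nonzero, so $\operatorname{tr}(S^2)\ge(\operatorname{tr}S)^2/k$. Hence $\frac1d\operatorname{tr}\Psi(I)\ge q$.

If $S$ has at most $k$ nonzero rows, then $\sum_lS_{ll}^2\ge(\operatorname{tr}S)^2/k$. Hence some coordinate vector $y$ has $\mathbb E(y^\top Sy)^2\ge q$.

If $M=q$, the ranges of the masks span $\mathbb R^d$ and have total dimension at most $d$, so their sum is direct. For $v$ in the range of $S^{(l)}$, uniqueness of the decomposition $v=\frac1M\sum_jS^{(j)}v$ gives $S^{(l)}v=Mv$. Thus $(S^{(l)})^2=MS^{(l)}$, and the first case applies.

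**Part (c).** Put $\Pi=U_1U_1^\top$ and $\Omega=U_1JU_1^\top$. The cross terms from the two signs cancel, and all blocks have the same distribution. Therefore
$$\Psi(H)=q^2\,\mathbb E[\Pi H\Pi+\tau^2\Omega H\Omega].$$
This map preserves symmetry and commutes with orthogonal conjugation. For a unit vector $y$, the matrix $\Psi(yy^\top)$ is thus invariant under all orthogonal maps that fix $y$. It follows that $\Psi(yy^\top)=\alpha_1yy^\top+\alpha_2I$, with coefficients independent of $y$. By linearity,
$$\Psi(H)=\alpha_1H+\alpha_2(\operatorname{tr}H)I$$
for every symmetric $H$.

Two evaluations determine the coefficients. Since $y^\top\Omega y=0$, formula (9) gives
$$\alpha_1+\alpha_2=q^2\,\mathbb E(y^\top\Pi y)^2=q^2\frac{k(k+2)}{d(d+2)}=\chi^*.$$
Since $\Omega^2=-\Pi$ and $\mathbb E\Pi=I/q$, taking $H=I$ gives
$$\alpha_1+d\alpha_2=q(1-\tau^2)=q\,\frac{k+2}{d+2}=\chi^*.$$
Hence $\alpha_2=0$ and $\alpha_1=\chi^*$. ∎

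### A.7 Proof of Proposition 4.11

Write $S_t$ and $\xi_t$ for the mask and sign at position $t$. For every order, $\sum_tS_t=nI$ and $\sum_t\xi_tS_t=0$. On problem (7), a cycle is therefore an affine map $x^+=\Phi x+r$ with
$$\Phi=(1-h)I+\mathcal O(\eta^2),\qquad r=\eta^2\sum_{t'<t}\xi_{t'}S_t(I+\xi_tH)S_{t'}g+\mathcal O(\eta^3).$$
The cycles are independent and identically distributed. For small $\eta$, the means converge to
$$(I-\mathbb E\Phi)^{-1}\mathbb Er=\frac\eta n\big(A_0+A(H)\big)g+\mathcal O(\eta^2),\qquad A(H)=\mathbb E\sum_{t'<t}\xi_t\xi_{t'}S_tHS_{t'},$$
where $A_0$ does not depend on $H$. Since $A(-H)=-A(H)$, one of the two problems $\pm H$ has a limit of norm at least $\frac\eta n\|A(H)g\|-\mathcal O(\eta^2)$.

First take $H=yy^\top$ and $g=y$. The numbers $p_t=\xi_ty^\top S_ty$ sum to zero, so
$$y^\top A(H)y=\mathbb E\sum_{t'<t}p_tp_{t'}=-\frac12\mathbb E\sum_tp_t^2=-\frac n2\,y^\top\Psi(yy^\top)y.$$
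Next take $H=I$. Cyclicity of the trace and $\sum_t\xi_tS_t=0$ give $\operatorname{tr}A(I)=-\frac n2\operatorname{tr}\Psi(I)$. Hence some unit vector $g$ has $\|A(I)g\|\ge\frac n{2d}\operatorname{tr}\Psi(I)$.

The better of these two choices gives $\|A(H)g\|\ge n\chi_0/2$, which proves the proposition. ∎
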